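# On the volume of solution-containing ellipsoids in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal–dual ellipsoid containing all optimal pairs of a linear program in $n$ variables is measured inside the affine space of the equality constraints. Along the central path its volume decreases at least as fast as the duality gap and at most as fast as the $n$th power of the gap, although the primal ellipsoid alone may expand. A local exponent above $n-1/2$ identifies the optimal basis. An average exponent above $n-1/4$ between two central points proves that their componentwise ratios give this basis. The bounds $1$ and $n$ and the absolute constants $1/2$ and $1/4$ are best possible. The last test has a version for approximately centered iterates. The bounds $1$ and $n$ extend to every proper cone with its canonical barrier.

*Keywords:* Linear programming; Central path; Containing ellipsoids; Basis identification

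## 1. Introduction

A strictly feasible primal–dual pair determines ellipsoids that contain all optimal solutions of a linear program. Todd [12] and Ye [14] constructed such ellipsoids for Karmarkar's method, and Ye and Todd [15] did so for path following. Choi and Goldfarb [2] made the construction independent of the algorithm. Litvinchev [6] reduced their radii and obtained a stronger test for basic variables from a primal–dual ellipsoid.

Do these ellipsoids shrink as the optimum is approached? Ye and Todd obtained a volume reduction of $2^{-\Omega(\sqrt n)}$ per step. However, the volume of a primal–dual ellipsoid in $R^{2n}$ does not involve the constraint matrix. The tests use only the part of the ellipsoid that satisfies the equality constraints. To our knowledge, the behavior of its volume along the central path has not been studied.

We show that this volume always decreases, and we find the exact range of its exponent with respect to the gap. Monotonicity fails for the primal ellipsoids of [2,6], and it fails on weighted paths in wide neighborhoods.

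The exponent also certifies two classical guesses of the optimal basis: the diagonal of the projection matrix [11], and Tapia's ratios of iterates (see [3]). The usual justification of these indicators is asymptotic, and a guess is verified by solving further linear systems, as in [8]. Our certificate for the ratios takes $O(n)$ operations once the normal equations have been factored. Our criteria certify a whole basis at once, and so they can succeed only when the optimum is nondegenerate.

Section 2 gives the notation and a formula for the volume. Section 3 bounds the exponent, and Section 4 derives the criteria and compares them with [6]. Section 5 treats conic programs. An estimate for approximately centered pairs is proved in the Appendix.

## 2. Definitions and notation

We study the programs
$$\min\{c^tx\mid Ax=b,\ x\ge0\},\qquad \max\{b^ty\mid A^ty+z=c,\ z\ge0\},$$
where $A\in R^{m\times n}$ has rank $m$ and $1\le m<n$. The pairs $(x,z)$ satisfying the equality constraints form an affine space $M$ of dimension $n$. The set $F^0$ of positive pairs in $M$ is assumed nonempty. An optimal basis is *nondegenerate* if its basic variables and nonbasic dual slacks are all positive. In that case the optimal pair and the optimal basis are unique.

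We write $e$ for the vector of ones, $e_J$ for the indicator vector of a set $J$, $\circ$ for the componentwise product, and $\|\cdot\|_F$ for the Frobenius norm. For $(x,z)\in F^0$ put $X=\operatorname{Diag}(x)$, $Z=\operatorname{Diag}(z)$ and
$$w=x\circ z,\quad \omega=\sqrt w,\quad \Delta=x^tz,\quad \mu=\Delta/n,\quad D=X^{1/2}Z^{-1/2}.$$
The pair is *central* if $w=\mu e$. It belongs to $N_2(\gamma)$ if $\|w-\mu e\|\le\gamma\mu$, and to $N_{-\infty}(\eta)$ if $w\ge\eta\mu e$.

By [6, Proposition 2], with scaling matrix $(XZ)^{-1/2}$, all optimal pairs lie in
$$E=\{(x+\xi,z+\zeta)\in M\mid \|D^{-1}\xi\|^2+\|D\zeta\|^2\le\delta^2\},\qquad \delta^2=\Delta^2/\min_i w_i .$$
Let $V$ be the $n$-dimensional volume of $E$, and let the columns of $U$ be an orthonormal basis of $\ker A$. Then $V$ is proportional to $\delta^n[\det(U^tD^{-2}U)\det(AD^2A^t)]^{-1/2}$. Jacobi's identity for complementary minors gives
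$$\det(U^tD^{-2}U)=\frac{\det(AD^2A^t)}{\det(D)^2\det(AA^t)}.$$
Hence, with a constant $C_A$ depending only on $A$,
$$V=C_A\,\frac{\Delta^n}{\Phi}\prod_i\Big(\frac{w_i}{\min_j w_j}\Big)^{1/2},\qquad \Phi=\det Z\,\det(AD^2A^t).\tag{1}$$
By the Cauchy–Binet formula,
$$\Phi=\sum_{|J|=m}\det(A_J)^2\,\pi_J,\qquad \pi_J=\prod_{i\in J}x_i\prod_{i\notin J}z_i.\tag{2}$$
We use $\pi_J$ for sets $J$ of any size.

Through each pair of $F^0$ passes a smooth *weighted path* on which $w/\mu$ is constant [7]. A dot denotes differentiation along this path with respect to $s=\ln\mu$. The *volume exponent* is
$$\kappa=\frac{d\ln V}{d\ln\mu}.$$

Let $P$ and $Q=I-P$ be the orthogonal projections onto $L=\ker(AD)$ and $L^\perp$, with diagonals $\sigma$ and $\tau$. Thus $\sigma+\tau=e$ and $e^t\tau=m$. Put $p=X^{-1}\dot x$ and $q=Z^{-1}\dot z$. Since $\dot w=w$, $D^{-1}\dot x\in L$ and $D\dot z\in L^\perp$, we have
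$$p+q=e,\qquad \omega\circ p=P\omega,\qquad \omega\circ q=Q\omega.\tag{3}$$
As for the volumetric barrier [13], the derivative of $\ln\det(AD^2A^t)$ is $\sum_i\tau_i(p_i-q_i)$. So (1) gives
$$h:=n-\kappa=\frac{d\ln\Phi}{ds}=\tau^tp+\sigma^tq,\qquad \kappa=\sigma^tp+\tau^tq.\tag{4}$$

Put $r_J=\|q-e_J\|$. With $d_i=|q_i-(e_J)_i|$ we have $|p_iq_i|\le d_i+d_i^2$. Therefore
$$\|p\circ q\|\le r_J+r_J^2\quad\text{for every }J.\tag{5}$$

In the examples, $\mathrm{LP}(L)$ denotes a program with $\ker A=L$, $b=Ae$ and $c=e$, considered at its central point $x=z=e$.

## 3. Shrinking of the primal–dual ellipsoid

**Proposition 1.** (a) *At every central point,*
$$\kappa=\|P-\operatorname{Diag}(q)\|_F^2,\qquad h=\sigma^t\tau+\|q-\tau\|^2,\tag{6}$$
*and $1\le\kappa\le n$. Both bounds are attained for every $n\ge2$. Consequently, on the central path,*
$$(\mu_1/\mu_0)^n\le V(\mu_1)/V(\mu_0)\le\mu_1/\mu_0\qquad(0<\mu_1<\mu_0).$$

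(b) *At every point of $N_2(\gamma)$ with $\gamma<1/2$, we have $\kappa\ge1-2\gamma>0$.*

**Proof.** Let $G=P-\operatorname{Diag}(q)$ and $g=\|G\|_F^2$. By (3), $G\omega=(P-Q)\omega$. Since $P-Q$ is orthogonal, $\|G\omega\|=\|\omega\|$, and hence $g\ge1$.

The $i$th column of $G$ has squared norm
$$\sigma_i-2\sigma_iq_i+q_i^2=\sigma_ip_i^2+\tau_iq_i^2=\sigma_ip_i+\tau_iq_i-p_iq_i .$$
Also $\sum_iw_ip_iq_i=0$ by (3). Thus
$$\kappa=g+p^tq=g+\sum_i(1-w_i/\mu)\,p_iq_i.\tag{7}$$
For $J=\{i: |p_i|\le|q_i|\}$ we have $r_J^2=\sum_i\min(p_i^2,q_i^2)\le g$. So (5) gives $\|p\circ q\|\le 2g$, and (7) gives $\kappa\ge(1-2\gamma)g$. This proves (b).

At a central point $p^tq=0$, so $\kappa=g\ge1$. Moreover,
$$h=\sum_i(\tau_ip_i+\sigma_iq_i-p_iq_i)=\sum_i\big(\sigma_i\tau_i+(q_i-\tau_i)^2\big)\ge0 .$$
For $\mathrm{LP}(L)$ we get $\kappa=1$ if $L$ is spanned by $e$, and $\kappa=n$ if $L$ is a coordinate subspace. $\square$

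Note that the lower bound $1$ has a geometric meaning. The test of [6] works in the section of $E$ by the hyperplane of zero gap. The gap is a fixed affine function on $M$, equal to $\Delta+\omega^t(D^{-1}\xi+D\zeta)$ at $(x+\xi,z+\zeta)$. For a central pair its range on $E$ is $[(1-\sqrt n)\Delta,(1+\sqrt n)\Delta]$. The hyperplane therefore cuts $E$ at a fixed relative height, and the section has volume proportional to $V/\Delta$. So the volume of this section never increases as $\mu$ decreases.

We next show that monotonicity needs both the dual part of the ellipsoid and closeness to the central path. On that path the primal ellipsoids of [2] and [6], restricted to the equality constraints, are
$$E_p=\{x+\xi\mid A\xi=0,\ \|X^{-1}\xi\|^2\le n^2\pm n\}.$$
Let $\kappa_p$ be the derivative of $\ln\operatorname{vol}_{n-m}E_p$ with respect to $\ln\mu$.

**Proposition 2.** (a) *On the central path $\kappa_p\ge-n/8$. Whenever $4$ divides $n$, the value $\kappa_p=(6-n)/8$ occurs.*

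(b) *For every $w>0$ there are a program and a pair in $F^0$ with $x\circ z=w$ and*
$$\kappa=1-(n-2)(H-1),\qquad H=\frac1{n^2}\sum_i\omega_i\sum_i\omega_i^{-1}.$$

**Proof.** (a) The volume is proportional to $\det(U^tX^{-2}U)^{-1/2}$, so $\kappa_p=\sigma^tp$. Since $\|p-e/2\|=\sqrt n/2$ and $e^t\sigma\ge\|\sigma\|^2$,
$$\kappa_p\ge\tfrac12\big(\|\sigma\|^2-\sqrt n\,\|\sigma\|\big)\ge-n/8 .$$
Now let $n=4k$, and let $a$ have $k$ entries $-1$ followed by $3k$ entries $1$. Let $L$ be spanned by $a$ and by the vectors with zero sum supported on the first $k$ coordinates. For $\mathrm{LP}(L)$ we have $p=a/2$. Also $\sigma_i=1-1/k+1/n$ for $i\le k$, and $\sigma_i=1/n$ otherwise. Hence $\sigma^tp=3/4-k/2$.

(b) Let $\ker A$ be spanned by $e$, and take $b=A\omega$ and $x=z=c=\omega$. Then $\sigma_i=1/n$ and $p_i=e^t\omega/(n\omega_i)$, so $e^tp=nH$. Substitution in (4) gives the formula. $\square$

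We have $H>1$ unless all weights are equal. So for $n\ge3$ only the central weights give $\kappa\ge1$ for all programs. If half of the weights equal $\eta\in(0,1)$ and half equal $2-\eta$, then $H$ does not depend on $n$. Thus in every neighborhood $N_{-\infty}(\eta)$ with $\eta<1$, the ellipsoid $E$ can expand at a rate proportional to $n$.

## 4. Volume criteria for the optimal basis

We start with a criterion that needs no centrality.

**Proposition 3.** *Let $(x,z)\in F^0$. Suppose that, for some $\alpha,\beta\ge0$,*
$$\sigma^t\tau+\max\big\{\|Q(\tau-\alpha\omega)\|^2,\ \|P(\sigma-\beta\omega)\|^2\big\}<\tfrac12.\tag{8}$$
*Then $B=\{i:\tau_i>1/2\}$ is a nondegenerate optimal basis.*

**Proof.** Let $N$ be the complement of $B$. Then $\sum_B\sigma_j+\sum_N\tau_j\le2\sigma^t\tau<1$. The difference of these two sums is the integer $|B|-m$. Hence $|B|=m$ and
$$\theta:=\sum_B\sigma_j=\sum_N\tau_j<\tfrac12.\tag{9}$$
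If $\xi\in L$ is supported on $B$, then $\|\xi\|^2=\xi^tP\xi\le\theta\|\xi\|^2$, so $\xi=0$. Thus $B$ is a basis. Let $(x^B,z^B)\in M$ be its basic pair.

Fix $i\in B$ and put $J=N\cup\{i\}$. Normalizing the corresponding row of $A_B^{-1}AD$ gives a unit vector $\ell\in L^\perp$, supported on $J$, with $\ell_i>0$. Since $D^{-1}x^B-\omega\in L$, the numbers $x_i^B$ and $\ell^t\omega$ have the same sign. Suppose that $\ell^t\omega\le0$.

For $j\in J$ we use $\tau_j\ge\ell_j^2$, and for $j\notin J$ we use $\tau_j>1/2$. There are $m-1$ indices outside $J$, so
$$\sum_{j\notin J}\sigma_j=\sum_J\tau_j-1\ge0 .$$
Therefore
$$\sigma^t\tau\ge\sum_J\ell_j^2(1-\tau_j)+\tfrac12\Big(\sum_J\tau_j-1\Big)=\tfrac12+\sum_J\tau_j\big(\tfrac12-\ell_j^2\big).$$
For every $\lambda\ge0$ we also have
$$\|Q(\tau-\alpha\omega)\|^2\ge\big(\ell^t(\tau-\alpha\omega)\big)^2\ge2\lambda\,\ell^t\tau-\lambda^2 .$$
Adding these inequalities shows that the left side of (8) is at least
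$$\tfrac12+\sum_J\tau_j\Big(\tfrac12-(\ell_j-\lambda)^2\Big)+\lambda^2\Big(\sum_J\tau_j-1\Big).\tag{10}$$

Take $\lambda=\max\{0,\ell_i-1/\sqrt2\}$. Then $|\ell_j-\lambda|\le1/\sqrt2$ for all $j\in J$. This is clear for $j=i$. For $j\in N$ it follows from $\ell_j^2\le\tau_j<1/2$ if $\lambda=0$, and from $\ell_i+|\ell_j|\le\sqrt2$ if $\lambda>0$. So (10) is at least $1/2$, contradicting (8). Hence $x_i^B>0$.

Exchanging $(L,B,\sigma,\alpha)$ with $(L^\perp,N,\tau,\beta)$ and using $Dz^B-\omega\in L^\perp$ gives $z_i^B>0$ for $i\in N$. $\square$

**Proposition 4.** *If $\kappa>n-1/2$ at a central point, then $B=\{i:\tau_i>1/2\}$ is a nondegenerate optimal basis, and $r_B^2\le h$ at that point. Conversely, every program with a nondegenerate optimal basis has such a central point. No larger absolute constant can replace $1/2$.*

**Proof.** At a central point $q-\tau=Q\sigma-P\tau$. So (6) reads
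$$h=\sigma^t\tau+\|Q\sigma\|^2+\|P\tau\|^2,$$
and $h<1/2$ implies (8) with $\alpha=\beta=\mu^{-1/2}$.

Put $d=\|\tau-e_B\|$ and $\rho=\|q-\tau\|$. By (9), $d^2\le2\theta^2<1/2$ and $\sigma^t\tau=2\theta-d^2\ge\sqrt2d-d^2$. Hence $\rho^2<\frac12-\sigma^t\tau\le(1/\sqrt2-d)^2$, that is, $\rho+d<1/\sqrt2$. It follows that
$$r_B^2\le(\rho+d)^2=\rho^2+2d(\rho+d)-d^2\le\rho^2+\sqrt2d-d^2\le h .$$

Conversely, suppose that there is a nondegenerate optimal basis. The central path converges to its basic pair, so by (2) $\Phi$ has a positive limit as $\mu\to0$. Then $\int_{-\infty}^0h\,ds$ is finite, and $h<1/2$ somewhere.

For sharpness, let $L$ be spanned by $a=(1,1,-1/k,\dots,-1/k)\in R^{k+2}$. The only primal optimum of $\mathrm{LP}(L)$ is $e-a$. It has $m-1$ positive entries, so it is degenerate. Here $p=a/\|a\|^2$ and $\sigma_i=a_i^2/\|a\|^2$. By (4),
$$h=e^tp+1-2\sigma^tp=\frac{(2k+3)(k+1)}{(2k+1)^2}\longrightarrow\frac12\qquad(k\to\infty).\qquad\square$$

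The diagonal $\tau$ is expensive to compute. In contrast, $\Phi$ can be read off the Cholesky factor of $AD^2A^t$. The next criterion uses only two iterates and their determinants.

**Proposition 5.** *Let $(x^0,z^0),(x^1,z^1)\in F^0$ have gaps $\Delta_0>\Delta_1$ and determinants $\Phi_0,\Phi_1$. Suppose that either*

(a) *both pairs are central and $\Phi_0/\Phi_1<(\Delta_0/\Delta_1)^{1/4}$, or*

(b) *both pairs lie in $N_2(1/4)$, $\Delta_0\ge3\Delta_1$, and $\Phi_0/\Phi_1\le\frac12(\Delta_0/\Delta_1)^{1/4}$.*

*Then*
$$T=\{i\mid x_i^1/x_i^0>z_i^1/z_i^0\}$$
*is a nondegenerate optimal basis. In* (a), *no larger absolute constant can replace the exponent $1/4$.*

**Proof.** On the central path $p^tq=0$. So for every set $J$,
$$\frac{d\ln\pi_J}{ds}=\sum_{i\in J}p_i+\sum_{i\notin J}q_i=\sum_{i\in J}p_i^2+\sum_{i\notin J}q_i^2=r_J^2.\tag{11}$$
The set $T$ minimizes $\pi_J^0/\pi_J^1$ over all sets $J$. Hence (2) gives
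$$\pi_T^0/\pi_T^1\le\Phi_0/\Phi_1.\tag{12}$$
Let $s_0>s_1$ be the values of $\ln\mu$ at the two pairs.

In case (a), relations (4), (11) and (12) show that $h$ and $r_T^2$ both have mean less than $1/4$ over $[s_1,s_0]$.

In case (b), consider the central path over $[s_1+\frac12,s_0-\frac12]$. This interval has positive length because $\ln3>1$. By (12) and Proposition A1, the integrals of $h$ and of $r_T^2$ over it are each at most
$$\ln(\Phi_0/\Phi_1)+0.42\le\tfrac14(s_0-s_1)-\ln2+0.42<\tfrac14(s_0-s_1-1).$$
Again both means are less than $1/4$.

In either case there is a central point with $h+r_T^2<1/2$. At this point Proposition 4 gives a nondegenerate optimal basis $B$ with $r_B^2\le h$. Then
$$\|e_B-e_T\|\le r_B+r_T\le\sqrt{2(h+r_T^2)}<1,$$
so $T=B$.

For sharpness, fix $\lambda\in(1/2,1)$ and let $a=(1,-\lambda/k,\dots,-\lambda/k)\in R^{k+1}$. The only optimal basis of $\mathrm{LP}(a^\perp)$ is $\{1\}$. Here $q=(1-\lambda)a/\|a\|^2$ and $\tau_i=a_i^2/\|a\|^2$. As $k\to\infty$,
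$$h=e^tq+1-2\tau^tq\to\lambda^2,\qquad p_1\to\lambda>\tfrac12 .$$
Given an exponent above $1/4$, choose $\lambda$ with $\lambda^2$ below it, and then take $k$ large. For $\mu_0=1$ and $\mu_1<1$ close to $1$, condition (a) holds with that exponent. But $p_1>q_1$, so $1\notin T$. $\square$

By (1), condition (a) says that the mean of $\kappa$ between the two points exceeds $n-1/4$. Note also that (b) is eventually satisfied in every program with a nondegenerate optimal basis. Indeed, fix the first pair and let $\Delta_1\to0$ within $N_2(1/4)$. Then $\Phi_1$ has a positive limit, while the right side of (b) is unbounded.

To compare with [6], consider
$$\min\{x_2+\dots+x_n\mid x_1+x_2=1,\ x\ge0\}.$$
On its central path $\Phi=x_1z_2+x_2z_1$ and $x_1z_2-x_2z_1=1$. So $\Phi^2=1+4\mu^2$ and $h=4\mu^2/(1+4\mu^2)$. Proposition 4 identifies the basis for all $\mu<1/2$, whatever the value of $n$.

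The test of [6, Proposition 3] minimizes the first coordinate over the zero-gap section of $E$, subject to neither objective becoming worse. The two scalings discussed there coincide on the central path, where the test improves on those of [2,15]. Its feasible set contains all pairs
$$(X(q+\xi),\,Zp)\quad\text{with}\quad \xi\in L,\quad p^t\xi=0,\quad\|\xi\|^2\le n^2-n .$$
A positive minimum therefore requires
$$q_1^2>(n^2-n)\big(\sigma_1-p_1^2/\|p\|^2\big).$$
In the example $q_1^2\le2$, $p_1^2\le2\sigma_1$, $\|p\|^2\ge n-2$ and $\sigma_1=(\Phi-1)/(2\Phi)$. So that test needs $\mu=O(1/n)$. On the other hand, it can identify individual variables in degenerate programs, which our criteria cannot do.

## 5. Ellipsoids for conic programs

Replace the primal orthant by a proper cone $K\subset R^n$ and the dual orthant by $K^*$, keeping the rank and strict feasibility assumptions. Let $\varphi$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K$ [9]. The central path is given by $z=-\mu\varphi'(x)$. With $H=\varphi''(x)$, put
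$$E=\{(x+\xi,z+\zeta)\in M\mid \xi^tH\xi+\mu^{-2}\zeta^tH^{-1}\zeta\le\nu^2\},$$
and define $V$ and $\kappa$ as before. For the logarithmic barrier of the orthant this is the ellipsoid of Section 2.

Every proper cone has a *canonical barrier*, with parameter $\nu=n$, which satisfies $\ln\det\varphi''=2\varphi$ [4,5]. The metric $\varphi''$ of this barrier has nonpositive Ricci curvature [4, Theorem 1.5], a fact going back to Calabi [1].

**Proposition 6.** *The ellipsoid $E$ contains all optimal pairs. On the central path, $1\le\kappa\le n$ in each of the following cases:*

(a) *$K$ is any proper cone and $\varphi$ is its canonical barrier;*

(b) *$K$ is a product of cones of positive semidefinite matrices of orders $k_j$, and $\varphi=-\sum_j\frac{k_j+1}2\ln\det X_j$.*

*For the usual unweighted barrier on such a product, $\kappa$ can be negative.*

**Proof.** A linear change of coordinates multiplies $V$ by a constant, so we may assume $H=I$ at the point considered. Then $z=\mu x$ and $\|x\|^2=\nu$. Standard properties of barriers [9] give $\|u\|\le x^tu$ for all $u\in K\cup K^*$.

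For an optimal pair put $u=x^*$ and $v=z^*/\mu$. From $(u-x)^t(v-x)=0=u^tv$ we get $x^t(u+v)=\nu$. Hence
$$\|u-x\|^2+\|v-x\|^2=\|u\|^2+\|v\|^2\le\nu^2,$$
which proves the containment.

Let $C(\xi)$ be the symmetric matrix $-\frac12\varphi'''(x)[\xi]$. Homogeneity gives $C(x)=I$, and so $C(\xi)x=\xi$. Let $P$ be the projection onto $\ker A$, and put $R=2P-I$ and $\Gamma=C(Rx)$. Differentiating the path equation gives $x=\dot x+\dot z/\mu$. Hence $\dot x=Px=(x+Rx)/2$ and $\dot H=-(I+\Gamma)$.

The volume is proportional to $\mu^m[\det(U^tHU)\det(AH^{-1}A^t)]^{-1/2}$. Since $\operatorname{tr}R=n-2m$,
$$\kappa=m-\tfrac12\operatorname{tr}(R\dot H)=\tfrac12\big(n+\operatorname{tr}(R\Gamma)\big).\tag{13}$$
Equivalently,
$$4\kappa=\|R+\Gamma\|_F^2+n-\|\Gamma\|_F^2,\qquad 4(n-\kappa)=\|R-\Gamma\|_F^2+n-\|\Gamma\|_F^2 .$$
Since $(R+\Gamma)x=2Rx$, we have $\|R+\Gamma\|_F^2\ge4$. It remains to show that $\|\Gamma\|_F^2\le n$. In both cases $\|Rx\|^2=\nu=n$, so it suffices to prove
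$$\|C(\xi)\|_F\le\|\xi\|\quad\text{for all }\xi.\tag{14}$$

In case (a), the Ricci tensor of the Hessian metric is
$$\operatorname{Ric}(\xi,\xi)=\|C(\xi)\|_F^2-\operatorname{tr}C\big(C(\xi)\xi\big).$$
Differentiating $\ln\det\varphi''=2\varphi$ gives $\operatorname{tr}C(\eta)=x^t\eta$. So the last trace equals $\|\xi\|^2$, and (14) is exactly the inequality $\operatorname{Ric}\le0$.

In case (b), an automorphism of $K$ brings each $X_j$ to the identity. Suppose that a block of $\xi$, of order $k$, has eigenvalues $\lambda_1,\dots,\lambda_k$. On this block $C(\xi)$ has eigenvalues $(\lambda_i+\lambda_l)/2$ for $i\le l$. Their squares sum to at most $\frac{k+1}2\sum_i\lambda_i^2$, which is the contribution of the block to the squared local norm of $\xi$. This gives (14).

Finally, take one block of order $k$ and $3k$ blocks of order one, with the unweighted barrier. Let $x=z=c=(I,e)$ and $b=Ax$, where $\ker A$ is spanned by $(3I,e)$. Then $Rx=(2I,0)$ and $\operatorname{tr}(R\Gamma)=3-k(k+1)$. Since $n=k(k+1)/2+3k$, formula (13) gives $\kappa=(k+1)(6-k)/4$. This is negative for $k\ge7$. $\square$

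Thus the ellipsoid can expand along the usual central path of a semidefinite program with blocks of different orders. Weighting the blocks as in (b) restores monotonicity.

## Appendix

Let $\hat\pi_J(s)$ and $\hat\Phi(s)$ denote the values of $\pi_J$ and $\Phi$ at the central point with $\ln\mu=s$.

**Proposition A1.** *Let $(x,z)\in N_2(1/4)$ and $s=\ln(x^tz/n)$. For every set $J$,*
$$\ln\hat\pi_J(s-\tfrac12)-0.21\le\ln\pi_J(x,z)\le\ln\hat\pi_J(s+\tfrac12)+0.21 .$$
*The same inequalities hold for $\Phi$.*

**Proof.** Let $(\hat x,\hat z)$ be the central point with the same gap. Below, $L,P,Q,p,q$ and $r=r_J$ refer to the central path. Put $u_i=x_i/\hat x_i$ and $v_i=z_i/\hat z_i$. Then
$$u-e\in L,\quad v-e\in L^\perp,\quad u^tv=n,\quad \|u\circ v-e\|\le1/4 .$$
Orthogonality gives $e^t(u+v)=2n$. Hence
$$\|\sqrt u-\sqrt v\|^2=\|e-\sqrt{u\circ v}\|^2\le\Big(\frac{1/4}{1+\sqrt{3/4}}\Big)^2<0.018 .$$
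Also $(\sqrt{u_i}+\sqrt{v_i})^2\le0.018+4\sqrt{5/4}<5$ for each $i$. Therefore
$$\|u-e\|^2+\|v-e\|^2=\|u-v\|^2\le0.09 .$$

Let $f_i=u_i-1$ for $i\in J$ and $f_i=v_i-1$ otherwise, so that $\|f\|\le0.3$. We have
$$e^tf=(u-e)^tPe_J+(v-e)^tQ(e-e_J),\qquad q-e_J=Q(e-e_J)-Pe_J .$$
The Cauchy–Schwarz inequality gives $|e^tf|\le0.3\,r(s)$. Since $|\ln(1+f_i)-f_i|\le f_i^2/1.4$, we obtain
$$|\ln\pi_J(x,z)-\ln\hat\pi_J(s)|\le0.3\,r(s)+0.065.\tag{A.1}$$

Differentiating the equality constraints twice gives $p\circ p+\dot p\in L$ and $q\circ q+\dot q\in L^\perp$. As $p\in L$, $q\in L^\perp$ and $p+q=e$, this means
$$\dot q+p\circ q\in L,\qquad \dot q-p\circ q\in L^\perp .$$
So $\|\dot q\|=\|p\circ q\|$, the quantity underlying the curvature integral of [10]. By (5), $\|\dot q\|\le r+r^2$.

Let $S$ be either $[s-\frac12,s]$ or $[s,s+\frac12]$, and put $Y=\int_Sr^2$. For each $s'\in S$ we have $r(s)\le r(s')+\int_S(r+r^2)$. Averaging over $s'$ gives
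$$r(s)\le3\int_Sr+Y\le3\sqrt{Y/2}+Y .$$
Since $0.9\sqrt{Y/2}\le0.7\,Y+0.145$, the right side of (A.1) is at most $Y+0.21$. By (11), $Y$ is the increment of $\ln\hat\pi_J$ over $S$. The two choices of $S$ give the two inequalities for $\pi_J$. Those for $\Phi$ follow from (2). $\square$
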